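# Stationarity of infinite memory time series without uniform bounds, with an application to models on the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franchi and Truquet construct stationary chains with complete connections under a Doeblin condition and a summability condition, both uniform in the past. We replace them by conditions on one pair of pasts at a time. For an arbitrary kernel on a standard Borel space, there is at most one stationary solution, and its tail is trivial, as soon as every pair of pasts passes one of four tests. One test asks only that the likelihood ratios of the two futures be non-summable with positive probability. No continuity, positivity or absolute continuity is assumed, and the four thresholds are sharp. Under a locally uniform version of the hypotheses we give a necessary and sufficient condition for existence. This yields infinite memory models on the simplex driven by unbounded functions of the past.

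## 1 Introduction

Many non-Gaussian time series are specified by a kernel $P$ giving the law of the next observation from all the previous ones. Such processes are called chains with complete connections, or $g$-measures. Franchi and Truquet (2023) use them to build models on compact spaces. Let
$$b_m=\sup\{d_{TV}(P(\cdot|x),P(\cdot|y)):\ x \text{ and } y \text{ share their } m \text{ most recent values}\}.$$
Their Theorem 2.1 states that a dominated kernel with $b_0<1$ and $\sum b_m<\infty$ has exactly one stationary solution, which is ergodic. Because $b_m$ is a supremum over all pasts, lagged values must enter their models through bounded functions. They leave open the case of unbounded functions, such as logits.

On finite alphabets, the decay assumption has been relaxed several times. A condition going back to Harris (1955) is $\sum_n\prod_{k<n}(1-b_k)=\infty$; see also Bressaud et al. (1999). For positive kernels, write $r_n$ for the variations of $\log P$. Uniqueness holds if $\sum_n e^{-r_1-\dots-r_n}=\infty$ (Berbee, 1987), if $\sum r_n^2<\infty$ (Johansson and Öberg, 2003), if $r_n=o(n^{-1/2})$ (Johansson et al., 2012), and if $\limsup\sqrt n\,r_n<2$ (Berger et al., 2023). The power $1/2$ cannot be lowered (Berger et al., 2018). All these conditions are uniform in the past.

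A second line of work uses absolute continuity between the futures issued from two pasts. See Johansson et al. (2007), and Gallesco et al. (2018) for a criterion that is not uniform. This approach gives nothing when the two futures are mutually singular. In the time series literature, unbounded models are usually treated by contraction (Doukhan and Wintenberger, 2008) or through a Markovian latent process (Douc et al., 2013).

We show here that the futures may be singular, provided that they separate slowly, and that the speed may depend on the pair of pasts in any way. The reason is a property of all ergodic processes. Although the ergodic theorem has no rate, two different ergodic processes *conditioned on their pasts* separate at a universal speed. For instance, their likelihood ratios always form a convergent series.

The closest argument is that of Berger et al. (2023), who contradict the ergodic theorem by restarting a coupling whose agreement time has infinite mean. Their restarts require uniform bounds. We use instead Hopf's maximal inequality, in the form given by the filling scheme (Garsia, 1965; Krengel, 1985).

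Section 2 contains the general results and their consequences for observation-driven models. Section 3 gives examples on the simplex and the examples showing sharpness. Section 4 concludes, and the proofs are collected in Section 5.

## 2 Construction of ergodic processes without uniform bounds

### 2.1 Chains with complete connections

Let $X$ be a standard Borel space, and let $\Omega=X^{\mathbb N}$ be the set of pasts, with the most recent value written first. A *cylinder* is a measurable subset of $\Omega$ that depends on finitely many coordinates. For $w\in X^n$ and $x\in\Omega$, set $wx=(w_n,\dots,w_1,x_0,x_1,\dots)$. The Hellinger affinity is $\rho(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$, and we recall that $d_{TV}\le\sqrt{1-\rho^2}$.

Let $P$ be any probability kernel from $\Omega$ to $X$. A *solution* is a strictly stationary process $(Y_t)_{t\in\mathbb Z}$ such that
$$\mathbb P(Y_t\in\cdot\mid Y_{t-1}^-)=P(\cdot\mid Y_{t-1}^-),\qquad Y_t^-=(Y_t,Y_{t-1},\dots).$$
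Solutions with the same distribution are identified. A solution is *carried by* $C\subset\Omega$ if $Y_0^-\in C$ a.s. Its *tail* is $\bigcap_t\sigma(Y_t^-)$. A solution with trivial tail is mixing, hence ergodic.

Write $\mathbb P^x$ for the law of the chain started from $Y_0^-=x$, and $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$. Fix two pasts $x,y$. Let $p_w$ and $q_w=1-p_w$ be jointly measurable densities of $P(\cdot|wx)$ and $P(\cdot|wy)$ with respect to their sum. Let $p_k,q_k$ be their values at $Y_k$ when $w=(Y_1,\dots,Y_{k-1})$. We set
$$L_n=\prod_{k=1}^n\frac{q_k}{p_k},\qquad a_n=\mathbb E^x\prod_{k=1}^n\Big(1\wedge\frac{q_k}{p_k}\Big),\qquad \rho_n=\mathbb E^x\sqrt{L_n},$$
$$\tau_K=\inf\{n: L_n\notin(1/K,K)\}.$$
Thus $L_n$ is the likelihood ratio on $\mathcal F_n$, and $\mathbb E^x[L_ng]\le\mathbb E^y g$ for every $\mathcal F_n$-measurable $g\geq0$. The number $a_n$ is the probability that the step-by-step maximal coupling agrees up to time $n$. The number $\rho_n$ is the affinity of the two laws on $\mathcal F_n$, and $\tau_K$ is the duration of the sequential test of Wald (1945).

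We call the pair $(x,y)$ **linked** if at least one of the following holds.

- **L1** $\sum_n a_n=\infty$.
- **L2** $\mathbb P^x(\sum_n L_n=\infty)>0$.
- **L3** $\mathbb E^x\tau_K=\infty$ for some $K>1$.
- **L4** $\sup_n n^\beta\rho_n=\infty$ for some $\beta<1/2$.

**Theorem 2.1.** *Let $P$ be any kernel.*

1. *If $Y$ and $\tilde Y$ are independent ergodic solutions with different distributions, then almost surely $(Y_0^-,\tilde Y_0^-)$ is not linked.*
2. *If $Y$ is a solution, $\tilde Y$ is an independent copy and $(Y_0^-,\tilde Y_0^-)$ is almost surely linked, then $Y$ has trivial tail.*
3. *If all pairs of pasts in a measurable set $C$ are linked, then at most one solution is carried by $C$, and it has trivial tail.*

**Notes.**

1. The test that is passed, and the constants $K$ and $\beta$, may change from one pair to another.
2. Non-singularity of the two futures means that $\lim L_n>0$ with positive probability. Condition L2 allows $L_n$ to vanish like $1/n$. It therefore contains the uniqueness criterion of Gallesco et al. (2018). It also contains that of Berbee (1987), since $L_n\ge e^{-r_0-\dots-r_{n-1}}$.
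3. Any two different ergodic processes have mutually singular pasts, so they solve a common kernel. Point 1 is thus a statement about all such processes. For almost every pair of pasts,
$$\sum_n a_n<\infty,\qquad \sum_nL_n<\infty\ \ \mathbb P^x\text{-a.s.},\qquad \mathbb E^x\tau_K<\infty,\qquad \rho_n\le n^{-1/2+o(1)}.$$

We turn to existence. A set $C\subset\Omega$ is **uniformly linked** if, for one of the quantities
$$\sum_{n<N}a_n,\qquad \mathbb E^x(\tau_K\wedge N),\qquad N^\beta\rho_N,\tag{2.1}$$
with $K>1$ or $\beta<1/2$ fixed, the infimum over $(x,y)\in C^2$ is unbounded in $N$. Fix $o\in X$ and put $x^{[m]}=(x_0,\dots,x_{m-1},o,o,\dots)$. Consider sets $C_1\subset C_2\subset\cdots$ with union $C$, and the following assumptions.

- **A1** Each $C_R$ is a countable intersection of cylinders, and $\sup_{x\in C_R}d_{TV}(P(\cdot|x),P(\cdot|x^{[m]}))\to0$ as $m\to\infty$.
- **A2** Each $C_R$ is uniformly linked.
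- **A3** For some past $x_*$, $\ \lim_{R}\liminf_n\frac1n\sum_{t=0}^{n-1}\mathbb P^{x_*}(Y_t^-\in C_R)=1$.

**Theorem 2.2.** *Assume A1 and A2. A solution carried by $C$ exists if and only if A3 holds. It is then the only solution carried by $C$, and it has trivial tail.*

Assumption A2 can be checked on one-step transitions. For $C\subset\Omega$, let $b_n(C)$, $\delta_n(C)$ and $r_n(C)$ be the suprema of
$$d_{TV}(\mu,\nu),\qquad-\log\rho(\mu,\nu),\qquad\inf\{r\geq 0:e^{-r}\mu\le\nu\le e^r\mu\},$$
respectively, over $\mu=P(\cdot|wx)$ and $\nu=P(\cdot|wy)$ with $w\in X^n$ and $x,y\in C$. The set $C$ may consist of just two pasts.

**Proposition 2.3.** *The set $C$ is uniformly linked in each of the following cases.*

- *(a) $\sum_n\prod_{k<n}(1-b_k(C))=\infty$.*
- *(b) $\liminf_n(\log n)^{-1}\sum_{k<n}\delta_k(C)<1/2$.*
- *(c) The $r_k(C)$ are finite, tend to $0$, and $\liminf_n(\log n)^{-1}\sum_{k<n}r_k(C)^2<8$.*

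*If one of these holds with $C=\Omega$, there is exactly one solution, and it has trivial tail.*

**Note.** Since $b_m(\Omega)=b_m$, case (a) contains the theorem of Franchi and Truquet. Case (c) covers the conditions $\sum r_n^2<\infty$, $r_n=o(n^{-1/2})$ and $\limsup\sqrt n\,r_n<2$ recalled above.

### 2.2 Observation-driven models with unbounded links

Let $(\mu_\alpha)_{\alpha\in\mathbb R^k}$ be probability measures on $X$, and let $h:X\to\mathbb R^\ell$ be measurable and possibly unbounded. We write $|\cdot|$ for fixed norms and for the associated operator norm. Given matrices with $\sum_{j\ge1}|A_j|<\infty$, set
$$P(\cdot|x)=\mu_{\alpha(x)},\qquad\alpha(x)=A_0+\sum_{j\ge1}A_jh(x_{j-1}),$$
with $\alpha(x)=A_0$ when the series does not converge absolutely. We use three assumptions.

- **H1** $\rho(\mu_\alpha,\mu_{\alpha'})\ge\exp(-c_2|\alpha-\alpha'|^2)$ for some constant $c_2$.
- **H2** $\int|h|\,d\mu_\alpha\le c_0+c_1|\alpha|$, with $c_1\sum_{j\ge1}|A_j|<1$.
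- **H3** There is a nonincreasing summable sequence $e_j\ge|A_j|$ whose tails $t_n=\sum_{j>n}e_j$ satisfy $\liminf_N(\log N)^{-1}\sum_{n<N}t_n^2=0$.

Assumption H2 is automatic when $h$ is bounded, and H3 holds when $|A_j|=o(j^{-3/2})$.

**Proposition 2.4.**

1. *Under H1–H3, there is exactly one solution with $\mathbb E|h(Y_0)|<\infty$. It has trivial tail.*
2. *Assume H1 and, for some norm on complex matrices,*
$$\liminf_N\frac1{\log N}\sup_{\omega\in\mathbb R}\sum_{n<N}\Big\|\sum_{j>n}A_je^{ij\omega}\Big\|^2=0.\tag{2.2}$$
*Then there is at most one solution with $\mathbb E|h(Y_0)|^2<\infty$, and it has trivial tail.*

**Note.** Point 2 detects cancellations that a supremum over pasts cannot see. The Rudin–Shapiro signs $s_j$ satisfy $\sup_\omega|\sum_{j\le n}s_je^{ij\omega}|=O(\sqrt n)$ (Rudin, 1959). By summation by parts, (2.2) holds for $A_j=s_jj^{-1-\eta}+o(j^{-3/2})$, for any $\eta\in(0,1/2)$. In the binary logistic model with these coefficients, $b_m$ is of order $m^{-\eta}$.

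## 3 Examples of time series models

### 3.1 Models on the simplex

Let $X$ be the open simplex of $\mathbb R^d$, and let $\mathrm{alr}(y)=(\log(y_i/y_d))_{i<d}$. In the logistic-normal model, $\mathrm{alr}(Y_t)$ is conditionally Gaussian with mean $m_t$ and covariance $e^{s_t}\Sigma$. Here $\Sigma$ is positive definite and
$$m_t=A_0+\sum_{j\ge1}A_jh_1(Y_{t-j}),\qquad s_t=\sum_{j\ge1}\gamma_jh_2(Y_{t-j}).$$
The functions $h_1,h_2$ are measurable, and $h_2$ is bounded (the Shannon entropy, for instance).

**Proposition 3.1.** *Suppose that $|A_j|+|\gamma_j|=o(j^{-3/2})$. Suppose also that either $h_1$ is bounded, or $|h_1|\le c+|\mathrm{alr}|$ and $\sum_{j\geq1}|A_j|<1$. Then there is exactly one solution with $\mathbb E|h_1(Y_0)|<\infty$, and it has trivial tail.*

**Note.** The choice $h_1=\mathrm{alr}$ gives the lagged logits asked for by Franchi and Truquet. If infinitely many $A_j$ are nonzero, then $b_m=1$ for every $m$. The links need not be continuous, and the $\gamma_j$ need not be small.

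For a second model, let $Y_t$ be conditionally Dirichlet with parameters $g(\alpha_{1,t}),\dots,g(\alpha_{d,t})$, where
$$\alpha_t=A_0+\sum_{j\ge1}A_j\log Y_{t-j}$$
and the logarithm acts coordinatewise. We assume that $g>0$ is bounded, that $\log g$ is Lipschitz, and that $1/g(u)-|u|$ is bounded above. An example is $g(u)=1/(c+\log(1+e^{-u}))$ with $c>0$. We use the $\ell^1$ norm.

**Proposition 3.2.** *If $\sum_{j\geq1}|A_j|<1$ and $|A_j|=o(j^{-3/2})$, there is exactly one solution with $\mathbb E|\log Y_0|<\infty$, and it has trivial tail.*

### 3.2 Renewal models and sharpness

The classical renewal kernels show that the thresholds in L1–L4 cannot be moved. Let $1=u_0\ge u_1\ge\dots>0$ be summable, and let $X=\{-1,0,1\}$. If the past begins with $k\ge0$ zeros followed by $s=\pm1$, the next value is $0$ with probability $u_{k+1}/u_k$ and $s$ otherwise. After the null past, the next value is $0$.

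The null process is an ergodic solution. So are the two stationary renewal processes with marks $+1$ and $-1$, whose mean gap is $\sum u_n$. Directly from the definitions:

- if $x$ is null and $y_0=1$, then $a_n=u_n$, $L_n=u_n$ $\mathbb P^x$-a.s., and $\rho_n=\sqrt{u_n}$;
- if $x_0=1$ and $y_0=-1$, then $\mathbb P^x(\tau_K>n)=u_n$ for every $K>1$.

Each configuration has positive probability for a pair of different ergodic solutions. Hence each of the three convergent series given by Theorem 2.1(1) can equal any prescribed series $\sum u_n$ of this form. Taking $u_n$ of order $1/(n\log^2n)$ shows that $1/2$ cannot be increased in L4.

The conditioning on the past is also necessary. The unconditional probability of $n$ zeros in the renewal process is $\sum_{k\ge n}u_k/\sum_ku_k$, which can tend to $0$ arbitrarily slowly.

## 4 Conclusion

Uniqueness and mixing for chains with complete connections can be established one pair of pasts at a time, with no regularity of the kernel. Existence needs only local uniformity and a tightness condition, which allows unbounded links in infinite memory models.

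The tests are sufficient but not necessary for uniqueness, and we do not claim that they cover Dobrushin-type criteria (Fernández and Maillard, 2005). Under their stronger assumptions, Johansson et al. (2012) obtain the Bernoulli property and Gallesco et al. (2018) obtain $\beta$-mixing. We have not determined whether linked pasts imply the Bernoulli property.

## 5 Proofs of the results

### 5.1 Two lemmas

We use the backward induction of optimal stopping. If $(g_n)$ is bounded and adapted and $\mathcal F_0$ is trivial, then
$$V_N=0,\qquad V_n=\big(g_n+\mathbb E[V_{n+1}|\mathcal F_n]\big)^+\tag{5.1}$$
gives $V_0=\sup_{\tau\le N}\mathbb E\sum_{n<\tau}g_n$, where $\tau$ ranges over stopping times.

The first lemma is a form of Hopf's inequality. Let $(Z_n)$ be a Markov chain with transition operator $T$, let $B$ be a measurable set of states, and let $0<\varepsilon<1$. Put $v_0=0$ and $v_{N+1}=(\mathbf 1_B-\varepsilon+Tv_N)^+$. By (5.1),
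$$v_N(z)=\sup_{\tau\le N}\mathbb E_z\sum_{n<\tau}(\mathbf 1_B(Z_n)-\varepsilon).$$
In particular $v_N$ increases with $N$, and $0\le v_N\le N$.

**Lemma 5.1.** *We have*
$$\varepsilon\mathbf 1_{\{v_N>0\}}-\mathbf 1_B\le Tv_N-v_N.\tag{5.2}$$
*If $(Z_n)$ is stationary with marginal $\pi$, then $\pi(\sup_Nv_N>0)\le\pi(B)/\varepsilon$ and*
$$\mathbb P\Big(\exists n:\sum_{k<n}\mathbf 1_B(Z_k)>\varepsilon n\Big)\le\pi(B)/\varepsilon.\tag{5.3}$$

*Proof.* Where $v_N>0$, we have $v_N=\mathbf 1_B-\varepsilon+Tv_{N-1}\le\mathbf 1_B-\varepsilon+Tv_N$. Where $v_N=0$, (5.2) is clear. Integrating (5.2) against $\pi$ and letting $N\to\infty$ gives the second assertion. Applying that assertion to the shift on trajectories, viewed as a deterministic Markov chain, gives (5.3). ∎

A *rule* is a sequence of events $D_n\in\mathcal F_n$, $n\ge0$. We think of $D_n$ as the guess, made at time $n$, that the past was $y$ rather than $x$. Put $S_n=\sum_{k<n}\mathbf 1_{D_k}$ and $S_n'=n-S_n$. The pair $(x,y)$ is *$(\varepsilon,c,N)$-separated* if some rule satisfies
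$$\mathbb E^xS_\tau\le c+\varepsilon\mathbb E^x\tau,\qquad\mathbb E^yS'_\tau\le c+\varepsilon\mathbb E^y\tau\tag{5.4}$$
for all stopping times $\tau\le N$.

**Lemma 5.2.** *Let $(x,y)$ be $(\varepsilon,c,N)$-separated, with $N\geq1$.*

1. *If $\varepsilon=1/4$, then $\sum_{n<N}a_n\le4c$.*
2. *If $\varepsilon=1/(4K^2)$, then $\mathbb E^x(\tau_K\wedge N)\le4Kc$.*
3. *If $\varepsilon=1/\lambda$ for an integer $\lambda\ge2$, then $\rho_N\le(c+2)\sqrt\lambda\,N^{-1/2+\log5/\log\lambda}$.*

*Proof.* 1. Let $W_n=\prod_{k\le n}(1\wedge q_k/p_k)$ and $W_n'=\prod_{k\le n}(1\wedge p_k/q_k)$. Both processes are nonincreasing. Apply (5.4) to $\tau=N\wedge\inf\{n:W_n\le u\}$ and integrate over $u\in(0,1)$. Do the same with $W'$. This gives
$$\sum_{n<N}\mathbb E^x[W_n(\mathbf 1_{D_n}-\varepsilon)]\le c,\qquad\sum_{n<N}\mathbb E^y[W_n'(\mathbf 1_{D_n^c}-\varepsilon)]\le c.$$
On $\mathcal F_n$, the measures $W_n\mathbb P^x$ and $W_n'\mathbb P^y$ coincide and have mass $a_n$. Adding the two inequalities gives $(1-2\varepsilon)\sum_{n<N}a_n\le2c$.

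2. Put $\tau=\tau_K\wedge N$ and $t=\mathbb E^x\tau$. On $\mathcal F_n$-measurable subsets of $\{\tau>n\}$, each of $\mathbb P^x,\mathbb P^y$ is at most $K$ times the other. Thus $\mathbb E^y\tau\le Kt$ and
$$t\le\mathbb E^xS_\tau+K\,\mathbb E^yS_\tau'\le(1+K)c+\varepsilon(1+K^2)t\le2Kc+t/2.$$

3. Let $J=\lfloor\log N/\log\lambda\rfloor$ and $n_j=\lambda^j$. For $1\le j\le J$, put $\Delta_j=S_{n_j}-S_{n_{j-1}}$. Set $G_j=\lambda$ if $\Delta_j\ge n_j/4$, and $G_j=1$ otherwise. Define $G'_j$ in the same way from $S'$. Since $n_j-n_{j-1}\ge n_j/2$, we always have $G_jG_j'\ge\lambda$.

Define $V_n$ by (5.1) under $\mathbb P^x$, with $g_n=\mathbf 1_{D_n}-\varepsilon$. Then $V_0\le c$, and $V_n+S_n-\varepsilon n$ is a supermartingale. With $U_j=1+V_{n_j}/n_j$, we have
$$U_jG_j\le1+\frac{4(\Delta_j+V_{n_j})}{n_{j-1}},\qquad\mathbb E^x[\Delta_j+V_{n_j}|\mathcal F_{n_{j-1}}]\le V_{n_{j-1}}+\varepsilon n_j=n_{j-1}U_{j-1}.$$
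Hence $\mathbb E^x[U_jG_j|\mathcal F_{n_{j-1}}]\le5U_{j-1}$. Since $U_J\ge1$ and $\mathbb E^xU_0\le c+2$, the product $G=\prod_jG_j$ satisfies $\mathbb E^xG\le(c+2)5^J$. By symmetry, $G'=\prod_jG'_j$ satisfies $\mathbb E^yG'\le(c+2)5^J$. The Cauchy–Schwarz inequality now gives
$$\lambda^{J/2}\rho_N\le\mathbb E^x\sqrt{GG'L_N}\le\sqrt{\mathbb E^xG\;\mathbb E^yG'}\le(c+2)5^J.$$
We conclude using $\lambda^J\ge N/\lambda$ and $5^J\le N^{\log5/\log\lambda}$. ∎

### 5.2 Proof of Theorem 2.1

Let $Y,\tilde Y$ be independent solutions, realized on $X^{\mathbb Z}\times X^{\mathbb Z}$. Then $Z_n=(Y_n^-,\tilde Y_n^-)$ is a stationary Markov chain, whose marginal we denote by $\pi$. Fix a cylinder $A$ depending on the first $k$ coordinates, and put $f_t=\mathbf 1_A(Y_t^-)$.

Let $\phi_0$ be a $[0,1]$-valued version of the conditional expectation of $f_0$ given the tail of $Y$, measurable for that $\sigma$-field without completion. Let $\phi_t$ be its shifts. Every $\phi_t$, $t\in\mathbb Z$, is then a function of $Y_0^-$. Define $\tilde f_t$ and $\tilde\phi_t$ from $\tilde Y$ in the same way, and set
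$$z_t=\phi_t-\tilde\phi_t,\qquad\kappa=\liminf_m\frac1m\sum_{t=1}^mz_t^2.$$
The variable $\kappa$ is shift invariant and is a function of $Z_0$. By the ergodic theorem, the lower limit is a.s. a limit and $\mathbb E\kappa=\mathbb Ez_0^2$. We shall prove the following.

**Claim.** *Almost surely on $\{\kappa>0\}$, the pair $Z_0$ is not linked.*

*Step 1: a statistic that tells the two processes apart.* Put $\eta_t=z_t(f_t-\phi_t)$. The variables $\eta_0$ and $z_t$ are functions of $Z_0$, bounded by $1$. By independence and the reverse martingale theorem,
$$|\mathbb E\eta_0\eta_t|\le\mathbb E\big|\mathbb E[f_t|Y_0^-]-\phi_t\big|=\mathbb E\big|\mathbb E[f_0|Y_{-t}^-]-\phi_0\big|\longrightarrow0\qquad(t\to\infty).$$
So the averages of $\eta_t$ tend to $0$ in $L^2$. The same holds for $z_t(\tilde f_t-\tilde\phi_t)$.

For $m\ge1$, define
$$\Psi_n=\frac1m\sum_{t=n-m+1}^nz_t\Big(f_t-\frac{\phi_t+\tilde\phi_t}2\Big),$$
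and let $\tilde\Psi_n$ be the same expression with $\tilde f_t$ in place of $f_t$. As $m\to\infty$, we get $\Psi_m\to\kappa/2$ and $\tilde\Psi_m\to-\kappa/2$ in probability. There is a measurable set $B_m\subset\Omega^2$ such that, for all $n$,
$$\{Z_n\in B_m\}=\{\kappa>0\}\cap\big(\{\Psi_n\le0\}\cup\{\tilde\Psi_n>0\}\big).$$
By stationarity, $\pi(B_m)=\mathbb P(Z_m\in B_m)\to0$.

*Step 2: construction of a rule.* Fix $Z_0=(x,y)$ with $\kappa>0$. The numbers $\phi_t,\tilde\phi_t$ are now constants, and the two futures have joint law $\mathbb P^x\otimes\mathbb P^y$. For $n\ge c:=m+k$, the variable $\Psi_n$ is a function of $(Y_1,\dots,Y_n)$, and $\tilde\Psi_n$ is the same function of $(\tilde Y_1,\dots,\tilde Y_n)$.

For $n\geq c$, let $D_n$ be the event that this function is nonpositive. For $n<c$, let $D_n=\emptyset$. Then
$$\mathbf 1_{D_n}(Y)\le\mathbf 1_{B_m}(Z_n)\quad(n\ge0),\qquad\mathbf 1_{D_n^c}(\tilde Y)\le\mathbf 1_{B_m}(Z_n)\quad(n\ge c).$$

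Fix $\varepsilon\in(0,1/2)$ and apply Lemma 5.1 to $B_m$. A stopping time of either coordinate is a stopping time of $Z$. Hence, if $\sup_Nv_N(x,y)=0$, the rule satisfies (5.4) for every $N$. By (5.3) and Markov's inequality, it also satisfies
$$\mathbb P^x(S_n\le\varepsilon n\text{ for all }n)\ge1-\varepsilon,\tag{5.5}$$
except for pairs in a set of measure at most $\pi(B_m)/\varepsilon^2$.

The two exceptional sets together have measure at most $2\pi(B_m)/\varepsilon^2$, which tends to $0$ as $m\to\infty$. Now let $\varepsilon$ run through a sequence tending to $0$. For almost every pair with $\kappa>0$ and every $\varepsilon>0$, we obtain a constant $c$ and a rule satisfying (5.5), and (5.4) for all $N$.

*Step 3: such a pair is not linked.* Lemma 5.2 excludes L1 and L3. It also excludes L4, because $\lambda$ is arbitrary.

For L2, take $\varepsilon<1/2$ and let $\sigma=\inf\{n:S_n>\varepsilon n\}$. At $\tau=\sigma\wedge N$ we have $S_\tau\le\varepsilon\tau+1$, so $S'_\tau\ge(1-\varepsilon)\tau-1$. Then (5.4) gives $(1-2\varepsilon)\mathbb E^y\tau\le c+1$ for every $N$. It follows that
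$$\mathbb E^x\sum_nL_n\mathbf 1_{\{\sigma>n\}}\le\sum_n\mathbb P^y(\sigma>n)=\mathbb E^y\sigma<\infty.$$
Thus $\sum L_n<\infty$ $\mathbb P^x$-a.s. on $\{\sigma=\infty\}$. By (5.5), this event has probability at least $1-\varepsilon$. As $\varepsilon$ is arbitrary, L2 fails, and the claim is proved.

*Step 4: conclusion.* For point 1, choose $A$ with $\mathbb Ef_0\ne\mathbb E\tilde f_0$. Apply the ergodic theorem to $(\phi_t)$ and to $(\tilde\phi_t)$ separately. The Cauchy–Schwarz inequality then gives $\kappa\ge(\mathbb Ef_0-\mathbb E\tilde f_0)^2>0$ a.s., and the claim applies.

For point 2, the claim forces $2\,\mathrm{Var}(\phi_0)=\mathbb E\kappa=0$ for every cylinder $A$. By stationarity, every event depending on finitely many $Y_t$ is then independent of the tail. So the tail is trivial.

For point 3, every solution carried by $C$ has trivial tail by point 2. The equal mixture of two such solutions is again a solution carried by $C$, hence is ergodic. Ergodic laws are extreme among stationary laws, so the two solutions coincide. ∎

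### 5.3 Proof of Theorem 2.2

By A2, all pairs in $C$ are linked. Uniqueness and tail triviality therefore follow from Theorem 2.1. If a solution carried by $C$ exists, it is ergodic, and the ergodic theorem with dominated convergence gives A3 for almost every past.

Now assume A3. Let $T$ be the transition operator of $(Y_t^-)$, and set $\pi_n=\frac1n\sum_{t=0}^{n-1}\mathbb P^{x_*}(Y_t^-\in\cdot)$. On finite alphabets one takes a limit point of these averages by compactness, as in Ferreira et al. (2020). Here we deduce their convergence from A2.

*Step 1: $\pi_n(A)$ converges for every cylinder $A$.* Suppose this fails for a cylinder $A$ depending on the first $k$ coordinates. Define $\zeta_t\in\{0,1\}^{\mathbb N}$ by
$$\zeta_t(0)=\mathbf 1_A(Y_t^-),\qquad\zeta_t(R)=\mathbf 1_{C_R}(Y_t^-)\quad(R\ge1).$$
Average the laws of $(\zeta_{t+s})_{s\ge0}$ under $\mathbb P^{x_*}$ over $0\le t<n$. By compactness, these averages have two weak limit points giving different means to $\zeta_0(0)$. Both are shift invariant. Let $\Lambda$ be their equal mixture, and let a bar denote the limit of time averages under $\Lambda$.

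The variable $\bar\zeta(0)$ is not a.s. constant. By A3, the mean of $\bar\zeta(R)$ tends to $1$ as $R\to\infty$. So we can choose $u$ and $R$ such that both
$$\{\bar\zeta(0)>u,\ \bar\zeta(R)>0\}\quad\text{and}\quad\{\bar\zeta(0)<u,\ \bar\zeta(R)>0\}$$
have positive probability. By Lemma 5.2 and A2, there is $\varepsilon\in(0,1)$ with the following property:
$$\text{for every }c\text{, there is }N\text{ such that no pair in }C_R^2\text{ is }(\varepsilon,c,N)\text{-separated.}\tag{5.6}$$

For $m\ge1$, let $B$ be the cylinder such that $Y_t^-\in B$ if and only if $\frac1m\sum_{s=t-m+1}^t\mathbf 1_A(Y_s^-)\le u$. For $t\ge m$, the indicator $I_t$ of this event is a continuous function of $\zeta$. Invariance of $\bar\zeta(0)$ gives
$$\mathbb E_\Lambda[\bar I;\ \bar\zeta(0)>u]=\Lambda(I_m=1,\ \bar\zeta(0)>u)\longrightarrow0\qquad(m\to\infty).$$
Likewise $\mathbb E_\Lambda[1-\bar I;\ \bar\zeta(0)<u]\to0$. We can therefore fix $m$ such that
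$$\Lambda\big(\bar I<\varepsilon\bar\zeta(R)\big)>0,\qquad\Lambda\big(1-\bar I<\varepsilon\bar\zeta(R)\big)>0.\tag{5.7}$$

Fix $N$, and let $v_N$ be the function of Lemma 5.1 for $T$, $B$ and $\varepsilon$. Suppose that $v_N>0$ everywhere on $C_R$. By (5.2), $\varepsilon\mathbf 1_{C_R}-\mathbf 1_B\le Tv_N-v_N$. Summed along the chain over $n$ consecutive times, the right side is at most $N$ plus a sum of $n$ martingale differences bounded by $N$. The positive part of this sum thus has mean at most $2N\sqrt n$, whatever the starting time. Passing to weak limits,
$$\mathbb E_\Lambda\Big(\sum_{t=m}^{m+n-1}(\varepsilon\zeta_t(R)-I_t)\Big)^+\le2N\sqrt n.$$
Dividing by $n$ and letting $n\to\infty$ contradicts (5.7). Hence $v_N(x)=0$ for some $x\in C_R$. The same argument gives $y\in C_R$ at which the function associated with $B^c$ vanishes.

Let $c=m+k$. Set $D_n=\{Y_n^-\in B\}$ for $n\ge c$, and $D_n=\emptyset$ otherwise. This is a rule, and it shows that $(x,y)$ is $(\varepsilon,c,N)$-separated. Since $c$ does not depend on $N$, this contradicts (5.6).

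*Step 2: the limit is invariant.* A setwise limit of probability measures is a probability measure, by the Vitali–Hahn–Saks–Nikodym theorem. We apply this on each $X^k$. Kolmogorov's extension theorem then gives a probability $\pi$ on $\Omega$ such that $\pi_n(f)\to\pi(f)$ for every bounded measurable $f$ depending on finitely many coordinates.

Since $C_R$ is a decreasing limit of cylinders, $\pi(C_R)\ge\liminf_n\pi_n(C_R)$. So $\pi(C)=1$ by A3.

Let $A$ be a cylinder and $g=T\mathbf 1_A$. By A1, $g(x^{[m]})\to g(x)$ uniformly on each $C_R$. Together with A3 and $\pi(C)=1$, this gives $\pi_n(g)\to\pi(g)$. Since $|\pi_n(g)-\pi_n(A)|\le1/n$, we get $\pi(g)=\pi(A)$. Thus $\pi$ is invariant for $T$. The first coordinate of the corresponding two-sided stationary chain is a solution carried by $C$. ∎

### 5.4 Proof of Proposition 2.3

We omit $C$ from the notation. Successive conditioning gives $a_n\ge\prod_{k<n}(1-b_k)$ and $\rho_n\ge\exp(-\sum_{k<n}\delta_k)$. This settles (a) and (b).

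For (c), we use the standard cosine test function for confinement in an interval. Choose $\theta>0$ such that $\gamma=1/8+3\theta^2$ satisfies $\gamma\liminf_n(\log n)^{-1}\sum_{k<n}r_k^2<1$. Let $\chi(u)=\cos^2(\theta u)$ for $|u|\le\pi/(2\theta)$, and $\chi(u)=0$ elsewhere. Put $F(l)=\sqrt l\,\chi(\log l)$ for $l>0$. The function $\chi$ is $\theta$-Lipschitz and $F'$ is Lipschitz. Where $F>0$,
$$l^2F''(l)=\sqrt l\,\big[2\theta^2-(\tfrac14+4\theta^2)\chi(\log l)\big].$$
So $F$ is convex on every interval on which $\chi(\log l)\le2\eta$, where $\eta=\theta^2/(\frac14+4\theta^2)$.

Let $\xi$ be a random variable with mean $1$ and $|\log\xi|\le r\le\eta/\theta$. If $\chi(\log l)\le\eta$, Jensen's inequality gives $\mathbb EF(l\xi)\ge F(l)$. If $\chi(\log l)>\eta$, then for almost every $l'\in[le^{-r},le^r]$,
$$l^2F''(l')\ge-(\tfrac14+4\theta^2)\,e^{5r/2}(1+\theta r/\eta)\,F(l).$$
In this case we apply Taylor's formula, with $(\xi-1)^2\le r^2e^{2r}$. Altogether, there is $r_*>0$ such that
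$$\mathbb EF(l\xi)\ge e^{-\gamma r^2}F(l)\qquad\text{for all }l>0,\ r\le r_*.\tag{5.8}$$

Choose $n_0$ such that $r_n\le r_*$ for $n\ge n_0$, and set $\log K=\pi/(2\theta)+\sum_{k<n_0}r_k$. Then $\tau_K>n_0$, and $F(L_n/L_{n_0})=0$ on $\{\tau_K=n\}$. Under $\mathbb P^x$, the ratio $L_{n+1}/L_n$ has conditional mean $1$ and logarithm bounded by $r_n$. By (5.8) and induction, for $n\geq n_0$,
$$e^{\pi/(4\theta)}\,\mathbb P^x(\tau_K>n)\ge\mathbb E^x[F(L_n/L_{n_0});\tau_K>n]\ge\exp\Big(-\gamma\sum_{k<n}r_k^2\Big).$$
Since $\mathbb E^x(\tau_K\wedge N)\ge N\,\mathbb P^x(\tau_K>N)$, this proves (c).

When $C=\Omega$, the three sequences are nonincreasing, so each condition forces its sequence to tend to $0$. Then $b_m\to0$, and A1–A3 hold with $C_R=\Omega$. ∎

### 5.5 Proof of Proposition 2.4

Put $\Delta_n(x)=\sum_{j>n}A_jh(x_{j-n-1})$. When these series converge absolutely, $\alpha(wx)-\alpha(wy)=\Delta_n(x)-\Delta_n(y)$ for all $w\in X^n$.

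1. For integers $R>|h(o)|$, let
$$C_R=\Big\{x:\sum_{j<m}|h(x_j)|\le Rm\text{ for all }m\ge1\Big\}.$$
For $x\in C_R$ and any nonnegative, nonincreasing, summable sequence $(g_j)$, summation by parts gives $\sum_jg_j|h(x_j)|\le R\sum_jg_j$. Hence $|\Delta_n(x)|\le Rt_n$, and $\delta_n(C_R)\le4c_2R^2t_n^2$ by H1. So A2 follows from H3 and Proposition 2.3(b).

The same inequality with $g_j=e_{j+1}\wedge e_{m+1}$ gives
$$|\alpha(x)-\alpha(x^{[m]})|\le R(me_{m+1}+t_m)+|h(o)|t_m\longrightarrow0.$$
With H1, this proves A1.

Take $x_*=(o,o,\dots)$. By H2 and induction,
$$\mathbb E^{x_*}|h(Y_t)|\le M:=\max\Big(|h(o)|,\ \frac{c_0+c_1|A_0|}{1-c_1\sum_{j\ge1}|A_j|}\Big).$$
If $Y_t^-\notin C_R$, then $t$ is the right end of a subinterval of $\{1,\dots,t\}$ on which the mean of $|h(Y_s)|$ exceeds $R$. Choosing these intervals greedily from the right, we cover all such $t<n$ by disjoint ones. Their total length is at most $R^{-1}\sum_{s=1}^{n-1}|h(Y_s)|$. Thus $\pi_n(C_R)\ge1-M/R$, which is A3.

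Theorem 2.2 gives a unique solution carried by $C=\bigcup_RC_R$, with trivial tail. It is ergodic and its backward averages of $|h|$ are a.s. bounded, so $\mathbb E|h(Y_0)|<\infty$. Conversely, the ergodic theorem shows that every solution with this finite moment is carried by $C$.

2. Let $Y$ be a solution with $\mathbb E|h(Y_0)|^2<\infty$. All the series $\Delta_n(Y_0^-)$ converge absolutely a.s. Apply Herglotz's theorem to each coordinate of $h(Y_t)$, without centering. For a constant $c$ depending only on the dimensions and norms, we get
$$\mathbb E\sum_{n<N}|\Delta_n(Y_0^-)|^2\le c\,\mathbb E|h(Y_0)|^2\,\sup_\omega\sum_{n<N}\Big\|\sum_{j>n}A_je^{ij\omega}\Big\|^2.$$
Let $x,y$ be the pasts of two independent copies of $Y$. By (2.2), H1 and Fatou's lemma, almost surely
$$\liminf_N(\log N)^{-1}\sum_{n<N}\delta_n(\{x,y\})=0.$$
So $(x,y)$ is a.s. linked, and $Y$ has trivial tail by Theorem 2.1(2). The moment condition is preserved by mixtures, so uniqueness follows as in Theorem 2.1(3). ∎

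### 5.6 Proofs of Propositions 3.1 and 3.2

In both cases we apply Proposition 2.4(1). Assumption H3 follows from the decay of the coefficients.

*The logistic-normal model.* The variable $s_t$ stays in a fixed compact interval. Take $h=(h_1,h_2)$, the parameter $\alpha=(m,\eta s)$ and the matrices $\mathrm{diag}(A_j,\eta\gamma_j)$, with $\eta>0$. The norm of a pair is the sum of the norms of its components. Define $\mu_\alpha$ for all $\alpha$ by first projecting $s$ onto the compact interval. The affinity of two Gaussian laws gives
$$-\log\rho=\frac{(m-m')^{\top}\Sigma^{-1}(m-m')}{4(e^s+e^{s'})}+\frac{d-1}2\log\cosh\frac{s-s'}2,$$
so H1 holds. If $h_1$ is bounded, H2 holds with $c_1=0$. Otherwise $\int|h|\,d\mu_\alpha\le c_0+|m|$, and H2 holds once $\eta$ is small enough that $\sum_{j\ge1}(|A_j|+\eta|\gamma_j|)<1$.

*The Dirichlet model.* A Dirichlet vector is a function of independent gamma variables, and taking a function cannot decrease the affinity. Let $\psi$ be the digamma function. Using $\Gamma(a)=\Gamma(1+a)/a$ and $\psi'\le\pi^2/6$ on $[1,\infty)$, we find for gamma laws of shapes $a,b$ that
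$$-\log\rho=\log\frac{\sqrt{\Gamma(a)\Gamma(b)}}{\Gamma((a+b)/2)}\le\frac{\pi^2}{48}(a-b)^2+\log\cosh\frac{\log a-\log b}2.$$
Both $g$ and $\log g$ are Lipschitz, so H1 holds. Finally, write $g_i=g(\alpha_i)$. Then
$$\int|\log y_i|\,\mu_\alpha(dy)=\psi\Big(\sum_jg_j\Big)-\psi(g_i)\le\psi(d\sup g)-\psi(1)+\frac1{g_i}.$$
Summing over $i$ gives H2 with $c_1=1$. ∎
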